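# The Widths of the Lower-Level Solution Set Determine the Complexity of Simple Bilevel Optimization under Hölderian Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a convex function over the solution set of a convex lower-level problem that satisfies an $\alpha$-Hölderian error bound. For the lower-level problem alone, such a bound improves the accelerated complexity from $\epsilon^{-1/2}$ to $\epsilon^{-(1/2-1/\alpha)}$. For the bilevel problem, the known dimension-free guarantees stop at $\epsilon^{-1/2}$. We show that the geometry of the lower-level solution set decides whether the improvement carries over. If this set has dimension $d$, the objectives are composite and $\alpha\ge2$, a new penalty-based method finds an $(\epsilon,\epsilon)$-optimal solution with
$$\tilde{\mathcal O}\big((d+1)^{1/2+1/\alpha}\,\epsilon^{-(1/2-1/\alpha)}\big)$$
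oracle calls, in any ambient dimension. Under quadratic growth this is polylogarithmic in $1/\epsilon$. For nonsmooth objectives the bound is $\tilde{\mathcal O}((d+1)\epsilon^{-2(1-1/\alpha)})$. Both results follow from a formula that applies to solution sets of any dimension and is expressed through their Kolmogorov widths. Lower bounds for deterministic first-order methods show that its dependence on the widths and the accuracy is optimal up to logarithmic factors.

## 1 Introduction

When a training problem has many minimizers, a second criterion is often used to choose among them. Simple bilevel optimization (SBO) models this choice:
$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad x\in X_{\rm opt}:=\arg\min_{z\in\mathbb R^n}G(z).\tag{P}$$
Both functions are proper, closed and convex. Write $F^*$ and $G^*$ for the optimal values of the two levels, and $p(x):=G(x)-G^*$. A point $x$ is *$(\epsilon_F,\epsilon_G)$-optimal* if $F(x)-F^*\le\epsilon_F$ and $p(x)\le\epsilon_G$.

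Chen, Shi, Jiang and Wang (2024) approach (P) through the penalized problem
$$\min_{x\in\mathbb R^n}\ \Phi_\gamma(x):=F(x)+\gamma p(x).\tag{P$_\gamma$}$$
They use an error bound $\operatorname{dist}(x,X_{\rm opt})^\alpha\le\rho\,p(x)$ to choose $\gamma$, and then apply a standard solver. This gives an $(\epsilon,\epsilon^\beta)$-optimal solution after $\mathcal O(\epsilon^{-\max\{\alpha,\beta\}/2})$ accelerated steps.

In single-level optimization, an error bound also makes algorithms faster. For $\alpha=2$, finding *some* near-minimizer of $G$ takes $\mathcal O(\log(1/\epsilon))$ steps. We ask how much more it costs to find the minimizer that $F$ prefers, and which property of the problem sets that cost.

### 1.1 Related work

Root-finding methods reach an $(\epsilon,\epsilon)$-optimal solution with $\tilde{\mathcal O}(\epsilon^{-1/2})$ calls for smooth or composite objectives (Wang et al., 2024; Zhang et al., 2024; Jiang et al., 2024). For Lipschitz objectives the count is $\tilde{\mathcal O}(\epsilon^{-2})$ (Zhang et al., 2024). These results need no error bound, and Zhang et al. show that they are near-optimal without one.

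With an error bound, Samadi et al. (2023) obtain $\mathcal O(\epsilon^{-1/2})$ for $\alpha=1$. Cao et al. (2024) and Song et al. (2026) obtain $\tilde{\mathcal O}(\epsilon^{-(2\alpha-1)/(2\alpha)})$, which Song et al. improve to $\tilde{\mathcal O}(\epsilon^{-(\alpha-1)/(2\alpha)})$ for strongly convex $F$. None of these matches the restart rates for the lower level alone (Nemirovski and Nesterov, 1985; Roulet and d'Aspremont, 2020). Cutting-plane methods depend only logarithmically on $\epsilon$, but their call count grows with $n$. Appendix B compares the rates.

Low-dimensional structure has been exploited in other settings. Gladin et al. (2021) apply cutting planes to a small *known* block of variables and a gradient method to the rest. Gladin (2026) runs cutting planes in a basis grown from observed subgradients. For quadratics, conjugate gradients cope well with a few small eigenvalues (Axelsson and Lindskog, 1986). In our setting the relevant subspace is unknown, the gradients may span all of $\mathbb R^n$, and there is no lower bound on curvature.

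### 1.2 Our approach

For large $\gamma$, the sublevel sets of $\Phi_\gamma$ are long only in directions in which $X_{\rm opt}$ is long. Our method learns these directions and handles them by cutting planes. Short runs of a first-order method handle the other directions. The contributions are as follows.

- We give a penalization framework that recovers an $(\epsilon_F,\epsilon_G)$-optimal solution from a geometric sweep of penalty parameters, even if some penalized problems are left unsolved.
- We give a method whose complexity replaces the initial distance $R$ in the best general bounds by an *effective radius* built from the widths of $X_{\rm opt}$. For fixed $\dim X_{\rm opt}$, the bilevel problem then has the same accuracy exponent as its lower level. The method does not take $\alpha$, $\rho$ or the widths as input.
- We prove matching lower bounds for arbitrary width profiles. In particular, the exponent $1/2+1/\alpha$ of the dimension cannot be reduced.

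All bounds count oracle calls, and $\tilde{\mathcal O}$ hides logarithmic factors that do not involve $n$.

## 2 The penalization framework

We take the origin as the starting point and write $\mathcal B_r:=\{x:\|x\|\le r\}$.

**Assumption 2.1.** Problem (P) has a solution $x^*\in\mathcal B_R$, and $F(x)\ge F^*-l_F\operatorname{dist}(x,X_{\rm opt})$ for all $x$.

The inequality follows from the bounded-subgradient assumption of Chen et al. (2024). By the optimality condition at $x^*$, it also holds for some $l_F$ whenever $F$ is finite near $x^*$. The constant $l_F$ enters our bounds only through a logarithm.

**Assumption 2.2 (Hölderian error bound).** There are $\alpha\ge1$ and $\rho>0$ such that $\operatorname{dist}(x,X_{\rm opt})^\alpha\le\rho\,p(x)$ on $\operatorname{dom}G$.

Put $\delta:=(\rho\epsilon_G)^{1/\alpha}$, and assume throughout that $\delta\le R$. The *$k$-th Kolmogorov width* of $X_{\rm opt}$ around $x^*$ is
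$$w_k:=\min_{\mathcal A}\ \max\{\operatorname{dist}(x,\mathcal A):x\in X_{\rm opt},\ \|x-x^*\|\le R\},$$
where $\mathcal A$ ranges over affine subspaces through $x^*$ of dimension at most $k$. Thus $w_0\le R$, and $w_k=0$ for $k\ge\dim X_{\rm opt}$. For $\theta\in[0,1/2]$, define the *effective radius* $r_\theta$ by
$$r_\theta(k):=\sqrt{k+1}\,\big((k+1)^\theta\delta+w_k\big),\qquad r_\theta:=\min_{k\ge0}r_\theta(k)\le2R.\tag{1}$$
We will use $\theta=1/\alpha$ for composite problems and $\theta=0$ for nonsmooth ones.

The penalty parameters are $\gamma_j:=2^j\epsilon_F/\epsilon_G$ for $0\le j\le J$, where $J\ge0$ is the least integer with $\gamma_J\ge16l_FR/\epsilon_G$. Set $\epsilon_\gamma:=\gamma\epsilon_G/16$. We call $x\in\operatorname{dom}F\cap\operatorname{dom}G$ *$\gamma$-regular* if
$$\Phi_\gamma(x)-F^*\ge\tfrac\gamma2\,p(x)-\epsilon_\gamma.\tag{2}$$
A regular point with a small penalized value lies near a fixed subspace.

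**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, for each $k\ge0$ there is a linear subspace $V$ with $\dim V\le k+1$ such that every $\gamma$-regular $x\in\mathcal B_{4R}$ satisfies*
$$\operatorname{dist}(x,V)\le\frac{5(\delta+w_k)}{\epsilon_\gamma}\big(\Phi_\gamma(x)-F^*+2\epsilon_\gamma\big).\tag{3}$$
*If $\alpha\ge2$, then for every $K\ge1$ it also satisfies*
$$\operatorname{dist}(x,V)^2\le\frac{25(K^{1/\alpha}\delta+w_k)^2}{K\epsilon_\gamma}\big(\Phi_\gamma(x)-F^*+2K\epsilon_\gamma\big).\tag{4}$$

Irregular points are useful too, because their upper-level values lie below $F^*$. Given a finite nonempty set $\mathcal X=\{x_i\}\subset\operatorname{dom}F\cap\operatorname{dom}G$, let $\pi$ solve the linear program
$$\min_{\pi\ge0,\ \sum_i\pi_i=1}\ \sum_i\pi_iF(x_i)\quad\text{s.t.}\quad\sum_i\pi_iG(x_i)\le\min_iG(x_i)+\frac{\epsilon_G}2,\tag{5}$$
and put $\operatorname{Mix}(\mathcal X):=\sum_i\pi_ix_i$.

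**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold. Suppose that, for each $\gamma\in\{\gamma_0,\dots,\gamma_J\}$, the set $\mathcal X$ contains a point that is not $\gamma$-regular or a point with $\Phi_\gamma(x)\le F^*+\epsilon_\gamma$. Then $\operatorname{Mix}(\mathcal X)$ is $(\epsilon_F,\epsilon_G)$-optimal.*

It therefore suffices to solve (P$_\gamma$) quickly in the case where every point encountered is regular. All proofs are in Appendix C.

## 3 Main algorithms

Let $S\subseteq\mathcal B_R$. A *cut for $S$ at $v$* is a pair $(a,m)$ with $\|a\|=1$, $m>0$ and $\langle a,s-v\rangle\ge m$ for all $s\in S$. We call $m$ its *depth*.

Algorithm 1 tries to show that $S$ is empty. It runs the center-of-gravity method on coordinates in a growing subspace $U$. For each center $y$, it either shows that the fiber $y+U^\perp$ misses $S$ or finds a new direction for $U$.

**Algorithm 1: Exclusion by subspace learning.** The input is an integer $K\ge1$, a number $m_0\in(0,R]$, and a routine that returns cuts of depth at least $m_0$.

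1. Set $\lambda=\ln(4R/m_0)$, $N=\lceil6K\lambda\rceil$, $j=0$ and $U=\{0\}$. Let $\mathcal P$ be the ball of radius $2R$ about the origin of $\mathbb R^N$.
2. Let $\xi$ be the centroid of $\mathcal P$. Set $y=\sum_{i\le j}\xi_ie_i$ and $\mathcal Q=\mathcal B_{2R}$.
3. While $\mathcal Q$ meets $y+U^\perp$, let $v$ be the point of the intersection nearest to $y$, and request a cut $(a,m)$ at $v$.
   - If $\|v-y\|<12m$, intersect $\mathcal Q$ with $\{x:\langle a,x-v\rangle\ge m/2\}$.
   - Otherwise increase $j$ by one, and set $e_j=(v-y)/\|v-y\|$ and $U=\operatorname{span}\{e_1,\dots,e_j\}$. Stop if $j=N$; otherwise go to Step 2.
4. Stop if $\mathcal Q=\emptyset$. Otherwise let $y+h$ be the point of $\operatorname{Proj}_U(\mathcal Q)$ nearest to $y$. Intersect $\mathcal P$ with $\{\zeta:\sum_{i\le j}\langle h,e_i\rangle(\zeta_i-\xi_i)\ge0\}$.
5. Stop if $\mathcal P$ has been cut $\lceil3N\lambda\rceil$ times; otherwise go to Step 2.

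**Lemma 3.1.** *Algorithm 1 requests $\mathcal O(K\lambda^3)$ cuts, all at points of $\mathcal B_{2R}$. Suppose that some linear subspace $V$ with $\dim V\le K$ satisfies*
$$\operatorname{dist}(v,V)\le3m\tag{6}$$
*for every request $v$ and returned depth $m$. Then $S=\emptyset$.*

Our cuts come from inequalities of the form
$$\|z-s\|^2\le\|v-s\|^2-q^2\quad\text{for all }s\in S,\qquad q>0.\tag{7}$$
If $z=v$, then (7) proves that $S=\emptyset$. Otherwise, expanding the square gives the cut
$$a=\frac{z-v}{\|z-v\|},\qquad m=\frac{\|z-v\|^2+q^2}{2\|z-v\|}\ge\max\Big\{q,\frac{\|z-v\|}2\Big\}.\tag{8}$$

Algorithm 2 places Algorithm 1 inside a level scheme. A point is *visited* when $F$ and $G$ are evaluated there. The method uses only differences of values of $\Phi_\gamma$, so it does not need $G^*$.

**Algorithm 2: Penalty-based subspace learning (PB-SL).** The input includes a budget $B$ that is a power of two. For each $\gamma\in\{\gamma_0,\dots,\gamma_J\}$ and each pair of positive integers with $K\tau=B$, perform the following *run*.

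1. Initialize a visited point $\hat x$ and a number $\eta>0$ with $\Phi_\gamma(\hat x)\le F^*+3\eta$.
2. While $3\eta>\epsilon_\gamma$, perform a *stage*.
   - Fix $\ell=\Phi_\gamma(\hat x)-2\eta$ and $S=\{s\in\mathcal B_R:\Phi_\gamma(s)\le\ell\}$, and run Algorithm 1 for $S$.
   - If a point with $\Phi_\gamma\le\ell+\eta$ is visited, make it $\hat x$ and end the stage at once. Also end the stage if (7) occurs with $z=v$.
   - When the stage ends, replace $\eta$ by $2\eta/3$.

Return $\operatorname{Mix}(\mathcal X)$, where $\mathcal X$ is the set of points visited in all runs.

The next two subsections specify the initialization, $m_0$ and the cut routine.

### 3.1 Composite objectives

**Assumption 3.2.** We have $F=f_1+f_2$ and $G=g_1+g_2$, with all four functions proper, closed and convex. The gradients $\nabla f_1$ and $\nabla g_1$ are Lipschitz on $\mathbb R^n$ with constants $L_{f_1}$ and $L_{g_1}>0$. An oracle supplies values of $F$ and $G$, these gradients, and proximal points of $f_2+\gamma g_2$.

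Write $\phi=f_1+\gamma g_1$, $\psi=f_2+\gamma g_2$ and $L_\gamma=L_{f_1}+\gamma L_{g_1}$. We use the following accelerated step (see Tseng, 2008). Given $(x,z,A)$ with $A\ge0$, let $\sigma>0$ solve $L_\gamma\sigma^2=A+\sigma$, and set
$$A^+=A+\sigma,\quad y=\frac{Ax+\sigma z}{A^+},\quad z^+=\operatorname{prox}_{\sigma\psi}(z-\sigma\nabla\phi(y)),\quad x^+=\frac{Ax+\sigma z^+}{A^+}.\tag{9}$$
Each $x^+$ is visited. The initial $\hat x$ is the result of one step from $(0,0,0)$, and initially $\eta=L_\gamma R^2/6$. In each stage we take $m_0=\sqrt{\eta/(2L_\gamma)}\le R$.

To answer a request at $v$, perform two passes and return the deepest of the resulting cuts (8).

- **Cold pass.** Take $\tau$ steps from $(v,v,0)$, producing $(x_i,z_i,A_i)$ for $1\le i\le\tau$. Use each $z_i$, with $q^2=2A_i(\Phi_\gamma(x_i)-\ell)$.
- **Warm pass.** Take $\tau$ steps from $(\hat x,v,K^2\tau^2/(4L_\gamma))$, ending at $(x',z',A')$. If $\Phi_\gamma(x')\le\Phi_\gamma(\hat x)-\eta/K$, replace $\hat x$ by $x'$ and repeat this pass. Otherwise use $z'$, with $q^2=K\tau^2\eta/(2L_\gamma)$.

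The cold pass gives a deep cut when $v$ is far from the unknown subspace. The warm pass guarantees a factor $\sqrt K$ more depth than the cold pass does, at the price of at most $K$ repetitions per stage. This gain makes the final bound sublinear in the dimension when $\alpha>2$.

**Lemma 3.3.** *Under Assumption 3.2, this routine returns valid cuts of depth at least $m_0$. Suppose that $\ell\le F^*+\eta$ and that, for a linear subspace $V$, every visited $x\in\mathcal B_{4R}$ satisfies*
$$\operatorname{dist}(x,V)^2\le\frac{\tau^2}{16L_\gamma}\big(\Phi_\gamma(x)-F^*+2K\epsilon_\gamma\big).\tag{10}$$
*Then every cut returned in the stage satisfies (6).*

**Theorem 3.4.** *Let Assumptions 2.1, 2.2 and 3.2 hold with $\alpha\ge2$, and put $\mathcal L:=\sqrt{L_{f_1}/\epsilon_F+L_{g_1}/\epsilon_G}$. Algorithm 2 makes*
$$\mathcal O\big(B\,(J+1)\log(2B)\log^4(2+\mathcal LR)\big)$$
*oracle calls. Its output is $(\epsilon_F,\epsilon_G)$-optimal whenever*
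$$B\ge2(k+1)+160\,\mathcal L\,r_{1/\alpha}(k)\quad\text{for some }k\ge0.$$
*In particular, if $\rho L_{g_1}\ge R^{\alpha-2}$, then for fixed $\alpha$ the complexity is*
$$\tilde{\mathcal O}\left(\sqrt{\frac{L_{f_1}}{\epsilon_F}+\frac{L_{g_1}}{\epsilon_G}}\ \min_{k\ge0}\Big\{(k+1)^{\frac12+\frac1\alpha}(\rho\epsilon_G)^{\frac1\alpha}+\sqrt{k+1}\,w_k\Big\}\right).$$

Take $\epsilon_F=\epsilon_G=\epsilon$. The choice $k=0$ recovers the general rate $\tilde{\mathcal O}(\epsilon^{-1/2})$. The choice $k=d:=\dim X_{\rm opt}$ gives the rate in the abstract, which for $\alpha=2$ is
$$\tilde{\mathcal O}\Big((d+1)\sqrt{\rho(L_{f_1}+L_{g_1})}\Big).$$
Low dimension is not necessary for a gain. If $w_k=\mathcal O(k^{-a})$ with $a>1/2$, the complexity is $\tilde{\mathcal O}\big(\epsilon^{-\frac12+\frac{a-1/2}{a\alpha+1}}\big)$.

**Remark 3.5.** With $\epsilon_F=\epsilon$ and $\epsilon_G=(\epsilon/l_F)^\alpha/\rho$, Assumption 2.1 gives the two-sided guarantee $|F(x)-F^*|\le\epsilon$. For fixed $d$ it costs $\tilde{\mathcal O}(\epsilon^{1-\alpha/2})$ calls, compared with $\mathcal O(\epsilon^{-\alpha/2})$ in Chen et al. (2024).

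### 3.2 Nonsmooth objectives

**Assumption 3.6.** We have $F=f_2$ and $G=g_2+I_C$, where $C\ni0$ is closed and convex and $f_2,g_2$ are convex and finite. An oracle supplies projections onto $C$. At points of $C$, it also supplies values of $f_2,g_2$ and subgradients of norm at most $l_{f_2}$ and $l_{g_2}>0$, respectively.

Put $l_\gamma=l_{f_2}+\gamma l_{g_2}$. Initialize $\hat x=0$ and $\eta=l_\gamma R/3$, and take $m_0=\eta/l_\gamma$ in each stage. To answer a request at $v$, set $z_0=\operatorname{Proj}_C(v)$ and take $\tau$ steps
$$z_{i+1}=\operatorname{Proj}_C\Big(z_i-\frac{\Phi_\gamma(z_i)-\ell}{l_\gamma^2}\,\xi_i\Big),$$
where $\xi_i$ is the oracle's subgradient of $f_2+\gamma g_2$ at $z_i$. For $1\le i\le\tau$, use $z_i$ in (8) with $q^2=\sum_{j<i}(\Phi_\gamma(z_j)-\ell)^2/l_\gamma^2$. Return the deepest cut.

**Theorem 3.7.** *Let Assumptions 2.1, 2.2 and 3.6 hold, and put $\mathcal M:=l_{f_2}/\epsilon_F+l_{g_2}/\epsilon_G$. Algorithm 2 makes $\mathcal O(B(J+1)\log(2B)\log^4(2+\mathcal MR))$ oracle calls. Its output is $(\epsilon_F,\epsilon_G)$-optimal whenever $B\ge2(k+1)+10^6\mathcal M^2r_0(k)^2$ for some $k\ge0$. In particular, if $\rho\,l_{g_2}\ge R^{\alpha-1}$, the complexity is*
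$$\tilde{\mathcal O}\left(\Big(\frac{l_{f_2}}{\epsilon_F}+\frac{l_{g_2}}{\epsilon_G}\Big)^2\min_{k\ge0}\,(k+1)\big((\rho\epsilon_G)^{1/\alpha}+w_k\big)^2\right).$$

For weak sharp minima ($\alpha=1$) and $\epsilon_F=\epsilon_G=\epsilon$, this is $\tilde{\mathcal O}((d+1)\rho^2(l_{f_2}+l_{g_2})^2)$. The earlier $\epsilon^{-2}$ dependence becomes polylogarithmic.

## 4 Lower complexity bounds

Fix $\epsilon_F,\epsilon_G,\alpha,\rho,R$ with $\delta\le R$. In this section $(w_k)_{k\ge0}$ is any prescribed nonnegative sequence with $w_0\le R$, and $r_\theta$ is computed from it by (1). An instance is *admissible* if:

- $F$ is linear, with gradient norm $l_F=4\epsilon_F/\delta$;
- $G=g+I_{\mathcal B_R}$ for a finite convex function $g$;
- Assumptions 2.1 and 2.2 hold, and the $k$-th width is at most $w_k$ for every $k$.

A method may know $F$ and all these parameters. It may query a value and a subgradient of $g$ at any point. The dimension $n$ is sufficiently large, and $c_\alpha,C_\alpha>0$ depend only on $\alpha$.

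**Theorem 4.1.** *Let $\alpha\ge2$, $\rho L_{g_1}\ge C_\alpha R^{\alpha-2}$ and $r_{1/\alpha}\ge8\delta$. Every deterministic method that makes at most*
$$c_\alpha\sqrt{L_{g_1}/\epsilon_G}\;r_{1/\alpha}-1$$
*queries fails to return an $(\epsilon_F,\epsilon_G)$-optimal solution of some admissible instance with $L_{g_1}$-Lipschitz $\nabla g$.*

**Theorem 4.2.** *Let $\alpha\ge1$, $\rho\,l_{g_2}\ge C_\alpha R^{\alpha-1}$ and $r_0\ge8\delta$. Every deterministic method that makes at most*
$$c_\alpha\,(l_{g_2}r_0/\epsilon_G)^2-1$$
*queries fails on some admissible instance with $l_{g_2}$-Lipschitz $g$ and a suitable subgradient oracle.*

The conditions on $\rho$ express the compatibility of growth with smoothness. Up to constants, they hold whenever $X_{\rm opt}$ consists of unconstrained minimizers of $g$ and some feasible point is at distance of order $R$ from it.

These bounds match Theorems 3.4 and 3.7 up to logarithms when $L_{f_1}/\epsilon_F=\mathcal O(L_{g_1}/\epsilon_G)$, respectively $l_{f_2}/\epsilon_F=\mathcal O(l_{g_2}/\epsilon_G)$.

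**Corollary 4.3.** *Let $\epsilon_F=\epsilon_G=\epsilon$, $d\ge2$ and $R\ge7\delta$, and impose the conditions on $\alpha$ and $\rho$ of Theorem 4.1 or 4.2. Suppose that $L_{f_1}\le L_{g_1}$, respectively $l_{f_2}\le l_{g_2}$, and that the class constants allow a linear $F$ of slope $4\epsilon/\delta$. Then the deterministic minimax complexity of problems with $\dim X_{\rm opt}\le d$ is*
$$\tilde\Theta\Big(\sqrt{L_{g_1}/\epsilon}\,\min\big\{R,\ d^{\frac12+\frac1\alpha}(\rho\epsilon)^{\frac1\alpha}\big\}\Big)$$
*in the composite case, and*
$$\tilde\Theta\Big((l_{g_2}/\epsilon)^2\min\big\{R^2,\ d\,(\rho\epsilon)^{\frac2\alpha}\big\}\Big)$$
*in the nonsmooth case.*

## 5 Conclusion

Under a Hölderian error bound, the widths of the lower-level solution set determine the worst-case cost of selecting a preferred minimizer. For a $d$-dimensional set, selection multiplies the lower-level complexity by $d^{1/2+1/\alpha}$ in the composite case and by $d$ in the nonsmooth case, until the general bound is reached.

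Three questions remain open. The lower bounds do not cover randomized methods or composite problems with $\alpha<2$. The logarithmic factors have not been optimized. Finally, Algorithm 1 uses exact centroids and projections, and we have not analyzed the arithmetic cost of an implementation.

## Appendix A. Motivating examples

**Example A.1 (Sparse regression and classification).** Let $G$ be a least-squares or logistic loss $h(Ax)$ restricted to an $\ell_1$ ball. Assumption 2.2 holds with $\alpha=2$ (see Necoara et al., 2019). Both $Ax$ and $c=A^\top\nabla h(Ax)$ are constant on $X_{\rm opt}$, and every solution is supported on $I=\{i:|c_i|=\|c\|_\infty\}$. Hence $d\le|I|-\operatorname{rank}A_I$, the number of independent linear relations among the active features.

**Example A.2 (Piecewise-linear problems).** If $G$ is polyhedral, Hoffman's bound gives $\alpha=1$. Then $d$ is the dimension of the optimal face, and Theorem 3.7 is polylogarithmic in the accuracy.

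## Appendix B. Comparison of complexity bounds

The table lists oracle calls for an $(\epsilon,\epsilon)$-optimal solution, without constants or logarithms. The middle column takes $\alpha\ge2$. The cited works differ in some auxiliary assumptions.

| Method | Smooth or composite | Nonsmooth |
|---|---|---|
| Chen et al. (2024) | $\epsilon^{-\alpha/2}$ | $\epsilon^{-2\alpha}$ |
| Cao et al. (2024), Song et al. (2026) | $\epsilon^{-1+1/(2\alpha)}$ | not covered |
| Root-finding methods | $\epsilon^{-1/2}$ | $\epsilon^{-2}$ |
| Restarts, lower level only | $\epsilon^{-1/2+1/\alpha}$ | $\epsilon^{-2+2/\alpha}$ |
| **PB-SL and lower bounds**, $\dim X_{\rm opt}\le d$ | $\min\{\epsilon^{-1/2},\ d^{1/2+1/\alpha}\epsilon^{-1/2+1/\alpha}\}$ | $\min\{\epsilon^{-2},\ d\,\epsilon^{-2+2/\alpha}\}$ |

## Appendix C. Proofs of the main results

### C.1 Proof of Lemma 2.3

Let $\mathcal A$ attain $w_k$, and let $V$ be its linear span. Let $\bar x$ be the projection of $x$ onto $X_{\rm opt}$, and put $u=\|x-\bar x\|/\delta$.

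We have $\|\bar x-x^*\|\le\|x-x^*\|\le5R$. The point $x^*+(\bar x-x^*)/5$ therefore lies in $X_{\rm opt}$ and within $R$ of $x^*$, so it is within $w_k$ of $\mathcal A$. Hence
$$\operatorname{dist}(x,V)\le\delta u+5w_k.$$
Assumption 2.2 gives $u^\alpha\le p(x)/\epsilon_G$. By (2),
$$\Phi_\gamma(x)-F^*+2K\epsilon_\gamma\ge\epsilon_\gamma(8u^\alpha+2K-1)\ge\epsilon_\gamma(u^\alpha+K).$$
Taking $K=1$ and using $\max\{u,1\}\le u^\alpha+1$ proves (3).

For $\alpha\ge2$, separating the cases $u^\alpha\le K$ and $u^\alpha>K$ gives $u^2\le K^{2/\alpha-1}(u^\alpha+K)$. Also $1\le(u^\alpha+K)/K$. Thus
$$\delta u+5w_k\le5(K^{1/\alpha}\delta+w_k)\sqrt{(u^\alpha+K)/K},$$
which proves (4). ∎

### C.2 Proof of Theorem 2.4

Every $x\in\mathcal X$ satisfies $\operatorname{dist}(x,X_{\rm opt})\le\delta(p(x)/\epsilon_G)^{1/\alpha}\le R(1+p(x)/\epsilon_G)$. Since $l_FR\le\epsilon_{\gamma_J}$, Assumption 2.1 gives
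$$\Phi_{\gamma_J}(x)-F^*\ge\tfrac{15}{16}\gamma_Jp(x)-\epsilon_{\gamma_J}.$$
So every point of $\mathcal X$ is $\gamma_J$-regular, and by hypothesis some $x'\in\mathcal X$ has $\Phi_{\gamma_J}(x')\le F^*+\epsilon_{\gamma_J}$. By (2),
$$p(x')\le\epsilon_G/4,\qquad F(x')\le F^*+\gamma_J\epsilon_G/16.\tag{11}$$
Convexity and the constraint in (5) now give $p(\operatorname{Mix}(\mathcal X))\le3\epsilon_G/4$.

By convexity of $F$, it remains to show that the value of (5) is at most $F^*+\epsilon_F$. Suppose not. Linear programming duality and $\min_iG(x_i)\ge G^*$ give a multiplier $\nu\ge0$ with
$$F(x)+\nu p(x)>F^*+\epsilon_F+\nu\epsilon_G/2\qquad\text{for all }x\in\mathcal X.\tag{12}$$
Substituting $x'$ and using (11) shows that $\nu<\gamma_J/4$.

Let $\gamma$ be the smallest grid value with $\gamma\ge2\nu$. Either $\gamma=\gamma_0$ or $\gamma<4\nu$, so $\epsilon_\gamma\le\epsilon_F+\nu\epsilon_G/2$. Then (12) yields
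$$\Phi_\gamma(x)-F^*>\tfrac\gamma2p(x)+\epsilon_\gamma\qquad\text{for all }x\in\mathcal X.$$
Thus every point of $\mathcal X$ is $\gamma$-regular, and none has $\Phi_\gamma(x)\le F^*+\epsilon_\gamma$. This contradicts the hypothesis. ∎

### C.3 Proof of Lemma 3.1

The projection argument below is familiar from bundle-level methods (see Lan, 2015). The determinant argument resembles the analysis of greedy reduced bases by DeVore et al. (2013).

**Number of requests.** Let $v,v'$ be consecutive requests in one execution of Step 3, and let $m$ be the depth at $v$. The point $v$ is the projection of $y$ onto a convex set containing $v'$, so
$$\|v'-y\|^2\ge\|v-y\|^2+\|v'-v\|^2\ge\|v-y\|^2+m^2/4.$$
Here $m\ge m_0$ and $m>\|v-y\|/12$. From the second request on, $\|v-y\|^2$ is therefore at least $m_0^2/4$ and grows by a factor of at least $1+1/576$ per request. It never exceeds $4R^2$, because $v-y$ is the component of $v\in\mathcal B_{2R}$ in $U^\perp$.

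Step 3 thus makes $\mathcal O(\lambda)$ requests. It is executed at most $N+\lceil3N\lambda\rceil$ times, which gives $\mathcal O(K\lambda^3)$ requests in total.

**Number of directions.** Assume (6). Let $v_i,y_i$ be the points that produced $e_i$, and set $b_i=v_i/\|v_i-y_i\|$. Then
$$b_i\in e_i+\operatorname{span}\{e_1,\dots,e_{i-1}\},\qquad\operatorname{dist}(b_i,V)\le\tfrac14,\qquad\|b_i\|\le\Lambda:=\frac R{6m_0}.$$
The $e_i$ are orthonormal, so $b_1,\dots,b_j$ have Gram determinant one. Hence the $j$ nonzero eigenvalues of $\Sigma=\sum_{i\le j}b_ib_i^\top$ have product one. Since $1+t\ge2\sqrt t$, we get $\det(I+\Sigma)\ge2^j$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). The blocks of $\Sigma$ on $V$ and $V^\perp$ have traces at most $j\Lambda^2$ and $j/16$. By the arithmetic-geometric mean inequality,
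$$2^j\le(1+j\Lambda^2/K)^Ke^{j/16}.$$
Put $t=j/K$. Since $1+t\Lambda^2\le(1+t/4)(1+4\Lambda^2)\le e^{t/4+2\lambda}$, we obtain $t(\ln2-5/16)\le2\lambda$. So $t<6\lambda$, and the algorithm never reaches $j=N$.

**Emptiness.** Suppose that $s\in S$. The ball of radius $m_0/2$ about $s$ always lies in $\mathcal Q$, so $\mathcal Q$ is never empty. The algorithm therefore cuts $\mathcal P$ exactly $\lceil3N\lambda\rceil$ times. In Step 4, $y$ lies outside the compact convex set $\operatorname{Proj}_U(\mathcal Q)$. Hence $h\ne0$ and $\langle h,x-y\rangle\ge0$ on $\mathcal Q$.

Let $e_1,\dots,e_j$ be the final basis, and let $\zeta^*\in\mathbb R^N$ list the numbers $\langle s,e_i\rangle$, padded with zeros. If $\|\zeta-\zeta^*\|\le m_0/2$, then
$$x=s+\sum_{i\le j}(\zeta_i-\zeta_i^*)e_i$$
lies in every $\mathcal Q$ and has $\langle x,e_i\rangle=\zeta_i$ for $i\le j$. So $\zeta$ survives every cut of $\mathcal P$. The final $\mathcal P$ thus retains at least the fraction $(m_0/(4R))^N=e^{-N\lambda}$ of its initial volume.

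Grünbaum's theorem (1960) states that a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. The retained fraction is therefore at most $(1-1/e)^{3N\lambda}<e^{-N\lambda}$, a contradiction. ∎

### C.4 Proof of Lemma 3.3

Write $\Phi=\Phi_\gamma$ and $L=L_\gamma$. We first recall the standard estimate for (9). For every $s\in\operatorname{dom}\Phi$,
$$A^+(\Phi(x^+)-\Phi(s))+\tfrac12\|z^+-s\|^2\le A(\Phi(x)-\Phi(s))+\tfrac12\|z-s\|^2,\tag{13}$$
where terms multiplied by $A=0$ are omitted. To verify it, we may drop the additive constant and take $\Phi=\phi+\psi$. Since $x^+-y=\sigma(z^+-z)/A^+$ and $L\sigma^2=A^+$, smoothness and convexity give
$$A^+\Phi(x^+)\le A\Phi(x)+\Big\{\sigma\big[\phi(y)+\langle\nabla\phi(y),z^+-y\rangle+\psi(z^+)\big]+\tfrac12\|z^+-z\|^2\Big\}.$$
The braces contain a 1-strongly convex function evaluated at its minimizer $z^+$. Their value is thus at most $\sigma\Phi(s)+\frac12\|z-s\|^2-\frac12\|z^+-s\|^2$, which proves (13). Moreover,
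$$\sqrt{A^+}-\sqrt A\ge\frac{\sigma}{2\sqrt{A^+}}=\frac1{2\sqrt L}.\tag{14}$$

**Validity.** Reading accelerated steps as shrinking balls around the solution follows Bubeck et al. (2015). While the stage continues, every point visited in it has $\Phi>\ell+\eta$. For the cold pass, summing (13) gives (7) with the stated $q$.

For the warm pass, put $A=K^2\tau^2/(4L)$. By (14), $A'\ge A(1+2/K)$. If the pass is not repeated, summing (13) gives, for $s\in S$,
$$\begin{aligned}\tfrac12\|v-s\|^2-\tfrac12\|z'-s\|^2&\ge(A'-A)(\Phi(x')-\Phi(s))-A(\Phi(\hat x)-\Phi(x'))\\&\ge\frac{2A\eta}K-\frac{A\eta}K=\frac{A\eta}K.\end{aligned}$$
This is (7) with the stated $q$. The returned depth therefore satisfies
$$m^2\ge\frac{K\tau^2\eta}{2L}\ge m_0^2.\tag{15}$$

**Proof of (6).** If $m\ge R$, then $\operatorname{dist}(v,V)\le\|v\|\le2R\le3m$. Suppose that $m<R$.

By (8), every $z_i$ of the cold pass lies within $2m$ of $v$. So does their convex combination $x_\tau$, which therefore lies in $\mathcal B_{4R}$. By (8) and (14),
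$$\Phi(x_\tau)-\ell\le\frac{m^2}{2A_\tau}\le\frac{2Lm^2}{\tau^2}.$$
Using $\ell\le F^*+\eta$, $\epsilon_\gamma<3\eta$ and (15), we get
$$\Phi(x_\tau)-F^*+2K\epsilon_\gamma\le\frac{2Lm^2}{\tau^2}+7K\eta\le\frac{16Lm^2}{\tau^2}.$$
Now (10) gives $\operatorname{dist}(x_\tau,V)\le m$, and hence $\operatorname{dist}(v,V)\le3m$. ∎

### C.5 Proof of Theorem 3.4

Every grid value satisfies $L_\gamma/\epsilon_\gamma\le16\mathcal L^2$.

**Cost.** In each run, both the number of stages and the parameter $\lambda$ of each stage are $\mathcal O(\log(2+\mathcal LR))$. A stage requests $\mathcal O(K\lambda^3)$ cuts. It repeats the warm pass at most $K$ times in total, because each repetition lowers $\Phi_\gamma(\hat x)$ by at least $\eta/K$. A stage therefore costs $\mathcal O(K\tau\lambda^3)=\mathcal O(B\lambda^3)$ calls. There are $(J+1)(1+\log_2B)$ runs.

**Correctness.** Let $K$ be the power of two in $[k+1,2(k+1))$ and let $\tau=B/K$. Take $V$ from Lemma 2.3. The hypothesis on $B$ gives
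$$K\tau\ge80\,\mathcal L\sqrt K\,(K^{1/\alpha}\delta+w_k).$$
Fix a grid value $\gamma$ and suppose that every visited point is $\gamma$-regular. By the last inequality, (4) implies (10).

We claim that the run with parameters $(\gamma,K,\tau)$ maintains $\Phi_\gamma(\hat x)\le F^*+3\eta$. This holds initially by (13) with $s=x^*$. If it holds at the start of a stage, then $\ell\le F^*+\eta$. There are two cases.

- If a point with $\Phi_\gamma\le\ell+\eta$ is visited, the new $\hat x$ has value at most $F^*+2\eta$.
- Otherwise $S=\emptyset$, either directly from (7) or by Lemmas 3.3 and 3.1. Then $F^*=\Phi_\gamma(x^*)>\ell$. The value at $\hat x$ never increases, so it is at most $\ell+2\eta<F^*+2\eta$.

In both cases the claim survives the update of $\eta$. The run thus ends with $\Phi_\gamma(\hat x)\le F^*+\epsilon_\gamma$, and Theorem 2.4 applies.

**The final bound.** Let $k$ attain $r_{1/\alpha}$, and put $\omega=(k+1)^{1/\alpha}\delta\le2R$. If $\rho L_{g_1}\ge R^{\alpha-2}$, then
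$$\mathcal Lr_{1/\alpha}\ge(k+1)\sqrt{\rho L_{g_1}\omega^{2-\alpha}}\ge2^{1-\alpha/2}(k+1).$$
So the term $2(k+1)$ in the budget is absorbed. ∎

### C.6 Proof of Theorem 3.7

For $s\in S$, the subgradient inequality and nonexpansiveness of the projection give
$$\|z_0-s\|\le\|v-s\|,\qquad\|z_{i+1}-s\|^2\le\|z_i-s\|^2-(\Phi_\gamma(z_i)-\ell)^2/l_\gamma^2.$$
The cuts are therefore valid. Let $z$ have the least value among $z_0,\dots,z_{\tau-1}$, and put $\Delta=\Phi_\gamma(z)-\ell>\eta$. By (8), $m\ge\sqrt\tau\Delta/l_\gamma\ge m_0$ and $\|z-v\|\le2m$. For $z=z_0$, the latter uses $\|z_0-v\|\le\|z_1-v\|$.

Choose $K$, $\tau$ and $V$ as in C.5. The hypothesis on $B$ gives $\sqrt\tau\ge640\mathcal M(\delta+w_k)$, and every grid value satisfies $l_\gamma/\epsilon_\gamma\le16\mathcal M$.

Suppose that all visited points are $\gamma$-regular and that $\ell\le F^*+\eta$. If $m\ge R$, then (6) is immediate. Otherwise $z\in\mathcal B_{4R}$, and (3) gives
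$$\operatorname{dist}(z,V)\le\frac{\sqrt\tau}{8l_\gamma}(\Delta+7\eta)\le m.$$
So (6) holds in both cases.

The initialization satisfies $\Phi_\gamma(0)\le F^*+l_\gamma R$. The induction and the call count of C.5 now apply, with $\log(2+\mathcal MR)$ in place of $\log(2+\mathcal LR)$. Finally, if $\rho\,l_{g_2}\ge R^{\alpha-1}$, then $\mathcal M\delta\ge1$, so $\mathcal M^2r_0(k)^2\ge k+1$. ∎

### C.7 Proofs of Theorems 4.1 and 4.2

We use the resisting oracle and shifted maximum of Nemirovski and Yudin (1983), smoothed in the manner of Guzmán and Nemirovski (2015). Paths that delay information appear in Scaman et al. (2017). Here we tie the coordinates together in blocks and force them to be monotone. The blocks limit the dimension of the solution set, and monotonicity provides the error bound. Notation is local to this subsection.

**Step 1: the solution set.** Let $\theta=1/\alpha$ for Theorem 4.1 and $\theta=0$ for Theorem 4.2. Let $b\ge1$ be the largest integer with $b^{1/2+\theta}\delta\le r_\theta/8$. Put $\omega=b^\theta\delta$ and $R_0=\sqrt b\,\omega$. Then
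$$r_\theta/16<R_0\le r_\theta/8\le R/4.$$
An integer $s\ge1$ is chosen in Steps 3 and 4. Set $N=bs$ and $h=\omega/\sqrt s$, so that $h\sqrt N=R_0$. Split $\{1,\dots,N\}$ into consecutive blocks $I_1,\dots,I_b$ of length $s$.

Let $u_1,\dots,u_N\in\mathbb R^{2N}$ be orthonormal. For $x=(t,y)\in\mathbb R\times\mathbb R^{2N}$, write $y_i=\langle u_i,y\rangle$ and define
$$D=\Big\{\Big(t,\sum_iy_iu_i\Big):0\le t\le\delta,\ h\ge y_1\ge\dots\ge y_N\ge0\Big\},$$
$$c_i(x)=\frac t\delta-\frac{y_i}h-\frac iN,\qquad c_+=\max\{0,c_1,\dots,c_N\},$$
$$\operatorname{osc}(x)=\Big(\sum_{j=1}^b\big(\max_{i\in I_j}y_i-\min_{i\in I_j}y_i\big)^2\Big)^{1/2}.$$
Note that $0\in D\subseteq\mathcal B_{2R_0}$. Both functions $g$ below are nonnegative and vanish exactly on
$$X=\{x\in D:\operatorname{osc}(x)=0,\ c_+(x)=0\}.$$
Take $F(t,y)=-4\epsilon_Ft/\delta$. Then $x^*=(\delta,h\sum_iu_i)\in X$ is optimal, and Assumption 2.1 holds.

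Let $x\in D$. By monotonicity, the drops within the blocks sum to at most $h$, so $\sqrt s\operatorname{osc}(x)\le\omega$. Also $c_+(x)\le t/\delta\le1$. Raising each $y_i$ to the first entry of its block and lowering $t$ by $\delta c_+(x)$ gives a point of $X$. It lies within $\sqrt s\operatorname{osc}(x)+\delta c_+(x)$ of $x$.

Consequently, for $x\in\mathcal B_R$ and $\bar x=\operatorname{Proj}_D(x)$,
$$\operatorname{dist}(x,X)^\alpha\le3^{\alpha-1}\Big[\operatorname{dist}(x,D)^\alpha+\big(\sqrt s\operatorname{osc}(\bar x)\big)^\alpha+\big(\delta c_+(\bar x)\big)^\alpha\Big].\tag{16}$$
The three quantities raised to the power $\alpha$ on the right are at most $R$, $\omega$ and $\delta$.

**Step 2: the widths.** Since $\dim X\le b+1$, the widths with $k>b$ vanish. Let $k\le b$. Then $(k+1)^{1/2+\theta}\delta\le2R_0\le r_\theta/4$, so (1) gives
$$w_k\ge\frac{3r_\theta}{4\sqrt{k+1}}\ge\frac{6R_0}{\sqrt{k+1}}.$$
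For $k\ge1$, split the indices into $k$ consecutive groups of size at most $\lceil N/k\rceil\le4N/(k+1)$. The points $(\delta,\sum_iy_iu_i)$ with $y_i$ constant on each group form a $k$-dimensional affine subspace through $x^*$. By monotonicity, each point of $D$ is within $\delta+2R_0/\sqrt{k+1}$ of it. For $k=0$ the same bound holds for the subspace $\{x^*\}$.

Since $\delta\le R_0/\sqrt b\le2R_0/\sqrt{k+1}$, the $k$-th width of $X$ is at most $4R_0/\sqrt{k+1}\le w_k$.

**Step 3: the smooth function.** Put $\kappa=100\cdot3^{\alpha-1}$, $C_\alpha=5\kappa$ and $E=\kappa\epsilon_G=\kappa\delta^\alpha/\rho$. With $L=L_{g_1}$, choose
$$s=\Big\lfloor\sqrt{\rho L\omega^{2-\alpha}/(2\kappa)}\Big\rfloor\ge1.$$
Let $Q(x)$ be the sum of $(y_i-y_{i+1})^2$ over adjacent indices in a common block. Define
$$H(x)=\min_{x'}\Big\{Ec_+(x')+\frac L4\|x-x'\|^2\Big\},\qquad W=\frac L{32}Q+H,\qquad g=\frac L8\operatorname{dist}(\cdot,D)^2+W.$$
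The distance term, $LQ/32$ and $H$ are convex. Their gradients are Lipschitz with constants $L/4$, $L/4$ and $L/2$, so $\nabla g$ is $L$-Lipschitz.

Writing $c_+$ as a maximum over weights and exchanging minimum and maximum gives
$$H(x)=E\max_{\pi\ge0,\ \sum_i\pi_i\le1}\Big\{\sum_i\pi_ic_i(x)-\nu_1\Big(\sum_i\pi_i\Big)^2-\nu_2\|\pi\|^2\Big\},\tag{17}$$
where $\nu_1=E/(L\delta^2)$ and $\nu_2=E/(Lh^2)$. Since $\omega^\alpha=b\delta^\alpha$,
$$\nu_1=\frac{\kappa\delta^{\alpha-2}}{\rho L}\le\frac12,\qquad2N\nu_2=\frac{2\kappa s^2\omega^{\alpha-2}}{\rho L}\le1.$$
Using a single nonzero weight in (17) therefore gives
$$\tfrac14E\min\{c_+,1\}^2\le H\le Ec_+.\tag{18}$$
In particular, the zero set of $g$ is $X$.

We now check the error bound on $\mathcal B_R$. The function $W$ is nonnegative with $(3L/4)$-Lipschitz gradient, so $\|\nabla W\|^2\le\frac{3L}2W$. Hence
$$W(\bar x)\le2W(x)+\tfrac{3L}4\operatorname{dist}(x,D)^2\le6g(x).$$
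Cauchy–Schwarz gives $\operatorname{osc}^2\le sQ$. By (18), the bracket in (16) is at most
$$R^{\alpha-2}\operatorname{dist}(x,D)^2+\omega^{\alpha-2}s^2Q(\bar x)+\delta^\alpha c_+(\bar x)^2\le\frac\rho\kappa\big(4g(x)+16W(\bar x)\big)\le\frac{100\rho}\kappa g(x).$$
So Assumption 2.2 holds. The choice of $s$ also gives
$$N=bs\ge\frac{R_0}{\sqrt{8\kappa}}\sqrt{\frac L{\epsilon_G}}.\tag{19}$$

**Step 4: the nonsmooth function.** Keep $\kappa$, $C_\alpha$ and $E$. Now $\omega=\delta$. With $M=l_{g_2}$, set
$$s=\Big\lfloor\Big(\frac{\rho M\delta^{1-\alpha}}{5\kappa}\Big)^2\Big\rfloor\ge1,\qquad W=\frac M6\operatorname{osc}+Ec_+,\qquad g=\frac M3\operatorname{dist}(\cdot,D)+W.$$
The function $\operatorname{osc}$ is convex and $\sqrt2$-Lipschitz. The Lipschitz constant of $Ec_+$ is at most $E\sqrt{2s}/\delta\le M/3$. Hence $g$ is convex and $M$-Lipschitz, its zero set is $X$, and $W(\bar x)\le2g(x)$.

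The bracket in (16) is at most
$$R^{\alpha-1}\operatorname{dist}(x,D)+\delta^{\alpha-1}\sqrt s\operatorname{osc}(\bar x)+\delta^\alpha c_+(\bar x)\le\frac\rho\kappa\Big(\frac35g(x)+\frac65W(\bar x)\Big)\le\frac{3\rho}\kappa g(x).$$
So Assumption 2.2 holds again, and
$$N=bs\ge\frac1{50\kappa^2}\Big(\frac{MR_0}{\epsilon_G}\Big)^2.\tag{20}$$

**Step 5: one direction per query.** Suppose that $y_i=0$ for all $i\ge j$. We claim that the oracle's answer at $x$ depends only on $x$ and $u_1,\dots,u_j$. We check each term of $g$.

- *Distance terms.* Zeroing the coordinates $i\ge j$ of a point of $D$ keeps it in $D$ and does not increase its distance to $x$. So $\operatorname{Proj}_D(x)$ depends only on $x$ and $u_1,\dots,u_{j-1}$. On $D$ we use the zero subgradient.
- *The term $Q$.* It couples only adjacent coordinates, so its gradient involves only $u_1,\dots,u_j$.
- *The term $H$.* For $i>j$ we have $c_j-c_i\ge1/N\ge2\nu_2$. If the maximizer in (17) had $\pi_i>0$, moving a little weight from $i$ to $j$ would increase the objective. So the unique maximizer is supported on $\{1,\dots,j\}$, and $\nabla H=E\sum_{i\le j}\pi_i\nabla c_i$.
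- *The terms $c_+$ and $\operatorname{osc}$.* Form subgradients from the smallest index attaining each maximum or minimum. Give weight zero to blocks with no oscillation, and use the zero subgradient where the function vanishes. Only indices $i\le j$ then occur.

**Step 6: the resisting oracle.** Consider a method that makes $T\le N/2-1$ queries, and regard its output as query $T+1$. After query $j$ is posed, choose $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to the $y$-parts of the first $j$ queries. At the end, choose the remaining $u_i$ orthogonal to all queries and to each other. Dimension $2N$ leaves room for these choices. By Step 5, all answers agree with the final instance.

The output $x=(t,y)$ has $y_{T+1}=0$. If $F(x)\le F^*+\epsilon_F$, then $t\ge3\delta/4$, and so
$$c_+(x)\ge\frac34-\frac{T+1}N\ge\frac14.$$
For either function $g$, this gives $G(x)-G^*\ge E/64>\epsilon_G$. The output is therefore not $(\epsilon_F,\epsilon_G)$-optimal. Combining (19) or (20) with $R_0>r_\theta/16$ proves the two theorems. ∎

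### C.8 Proof of Corollary 4.3

Prescribe $w_k=R$ for $k<d$ and $w_k=0$ for $k\ge d$. Then
$$r_\theta=\min\{R+\delta,\ (d+1)^{1/2+\theta}\delta\}.$$
The upper bounds follow from Theorems 3.4 and 3.7. If $r_\theta\ge8\delta$, the lower bounds follow from Theorems 4.1 and 4.2.

Otherwise use the construction of C.7 with $b=1$. Its solution set has dimension at most two, so Step 2 is not needed. We have $D\subseteq\mathcal B_{2\delta}\subseteq\mathcal B_R$ and $R_0=\delta>r_\theta/8$, so the remaining steps give the same bounds. ∎
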